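# The Price of Exact Aggregation in Federated Finetuning via LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated LoRA methods such as RoLoRA freeze one factor per round so that the server's average is exact. We determine what this guarantee costs. We first show that every way of guaranteeing exactness combines freezing with stacking. We then find the minimax error, up to absolute constants, for convex $L$-smooth losses with dissimilarity $\delta$ and an optimal update of nuclear norm at most $D$. With $N$ clients, rank $r$ and $R$ rounds, the best exact protocol has error of order
$$D^2\Big(\frac{\delta}{R^2}+\frac{L}{r}+\frac{L}{(1+r/N)R^3}\Big).$$
The last term is the price of exactness: it disappears when the requirement is dropped. If a whole factor is frozen in each round, it becomes $L/R^2$, even for identical clients, any schedule and any number of local steps. Alternation is therefore not the best way to be exact. The optimal rate is attained by freezing subspaces on both sides of the adapter.

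## 1 Introduction

Low-Rank Adaptation (LoRA) [10] finetunes a model through a product $AB$ of two thin matrices. This suits federated learning, since the factors are cheap to transmit. However, the average of the clients' products is generally not the product of their averaged factors, and it need not have low rank.

Many methods remove this error by design. FFA-LoRA [20] never trains $A$. Chen et al. [4] showed that this limits expressiveness and proposed RoLoRA, which freezes $A$ and $B$ in alternate rounds. They proved exponential convergence on a rank-one linear model and left the corresponding nonlinear theory open. Their work suggests that alternation gives exactness without sacrificing anything.

This raises three questions. Which training schemes guarantee exact aggregation? Does the guarantee cost communication rounds? Is alternation the best way to provide it? We answer all three for smooth convex losses.

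### 1.1 Main Contributions

- **Structure of exact aggregation.** In any exact round there are frozen input and output subspaces, outside which every client model has rank at most $r/N$ (Theorem 4.1).
- **Minimax rates.** We prove matching upper and lower bounds for three nested classes of protocols (Theorem 4.7). The lower bounds allow randomization, arbitrary messages and arbitrary server computation.
- **An optimal exact framework.** Two-sided freezing attains the $R^{-3}$ rate. For identical clients, condition number $\kappa$ and a rank-two optimum, it reduces the error by a constant factor in $O(\kappa^{1/3})$ rounds. Every alternating protocol needs $\Omega(\sqrt\kappa)$ rounds (Corollary 4.8).

| Protocol class | Minimax error divided by $D^2$ | Rounds to reach error $O(LD^2/r)$ |
|---|---|---|
| Unrestricted, rank $r$ | $\delta/R^2+L/r$ | $1+\sqrt{r\delta/L}$ |
| Exact | $\delta/R^2+L/r+L/((1+r/N)R^3)$ | $\min(N,r)^{1/3}+\sqrt{r\delta/L}$ |
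| One-sided (includes RoLoRA) | $L/R^2+L/r$ | $\sqrt r$ |

### 1.2 Notations

The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$. We write $\operatorname{avg}_i$ for $\frac1N\sum_{i=1}^N$. The letter $C$ and the symbols $O,\Omega,\asymp$ refer to absolute constants.

For subspaces $\mathcal U,\mathcal V\subseteq\mathbb R^d$ with orthogonal projectors $P_{\mathcal U},P_{\mathcal V}$, define
$$\mathcal P^\perp W=(I-P_{\mathcal U})W(I-P_{\mathcal V}),\qquad \mathcal PW=W-\mathcal P^\perp W,\qquad \mathcal C=\{W:\mathcal P^\perp W=0\}.$$
The map $\mathcal P$ is the orthogonal projection onto $\mathcal C$. Matrices in $\mathcal C$ have rank at most $\dim\mathcal U+\dim\mathcal V$.

## 2 Preliminaries and Related Works

### 2.1 LoRA in Federated Setting

Client $i$ has a loss $f_i(W)$, where $W\in\mathbb R^{d\times d}$ is the update to the pretrained weights. The goal is to minimize $f=\operatorname{avg}_i f_i$ using adapters of rank at most $r$.

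FedAVG of LoRA and FlexLoRA [2] train both factors and accept an aggregation or truncation error. FFA-LoRA [20], RoLoRA [4] and LoRA-A² [14] freeze one factor per round. FLoRA [21] stacks the local adapters. CFLoRA [17] obtains exactness by complementary-channel selection. Our parametrization is also of this complementary type, and we claim no novelty for it.

Recent analyses [12, 16, 17, 23] bound the convergence or the update error of particular algorithms. To our knowledge, there has been no lower bound for exact protocols as a class, and no optimality result within it.

### 2.2 Local Computation under Similarity

Without a rank constraint, local computation lets the dissimilarity $\delta$ replace the smoothness $L$. The optimal error is then of order $\delta D^2/R^2$ [1, 13, 15]. On a single machine, greedy rank-one methods reach error $O(LD^2/r)$ at rank $r$ [11, 18]. We ask whether both benchmarks can be met under exact aggregation.

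### 2.3 Exactness Restricts the Local Models

RoLoRA is exact whatever the clients' data, optimizers, numbers of local steps and aggregation weights may be. The guarantee comes from the set in which the local models move.

**Definition 2.1 (Exact set).** A nonempty set $\mathcal S\subseteq\mathbb R^{d\times d}$ is *exact* if every convex combination of at most $N$ points of $\mathcal S$ has rank at most $r$.

**Definition 2.2 (Protocol).** In each of $R$ rounds, the server announces a set $\mathcal S$ and any message. Each client evaluates $(f_i,\nabla f_i)$ at up to $Q$ adaptively chosen points of $\mathcal S$, and returns any message. All parties have memory, randomness and unlimited computation. The server finally outputs a matrix of rank at most $r$. The protocol is

- *unrestricted* if each $\mathcal S$ consists of matrices of rank at most $r$;
- *exact* if each $\mathcal S$ is exact;
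- *one-sided* if each $\mathcal S$ is $\{AB:B\in\mathbb R^{r\times d}\}$ for a fixed $A$, or $\{AB:A\in\mathbb R^{d\times r}\}$ for a fixed $B$.

Each class contains the next. A one-sided protocol may choose the frozen side and its value freely in every round.

## 3 Two-Sided Freezing Framework

**Local Training and Corresponding Aggregation.** The server maintains subspaces $\mathcal U,\mathcal V$ with orthonormal bases $U,V$. Clients train $A$ and $B$ in
$$W=UB+AV^\top\in\mathcal C .$$
The model is linear in the trainable parameters, so averaging is exact. Given a center $Y\in\mathcal C$ and $\lambda>0$, client $i$ approximately minimizes the drift-corrected objective of [19],
$$\varphi_i(W)=h_i(W)+\tfrac\lambda2\|W-Y\|^2,\qquad h_i(W)=f_i(W)+(f-f_i)(Y)+\langle\nabla(f-f_i)(Y),W-Y\rangle. \tag{1}$$

**Growing the Subspaces.** Let $G$ be the average gradient at the local solutions. The server extracts a low-rank approximation $H$ of $\mathcal P^\perp G$ from two sketches. It takes a momentum step, damped when $\|H\|_{op}$ is large. It then adds the column space of $H$ to $\mathcal U$ and the row space to $\mathcal V$.

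Algorithm 2 in Appendix A1 has three modes.

- The *frozen* mode is the one just described.
- In the *stacked* mode, used when $r$ is a large multiple of $N$, each client also trains a small private adapter in $\mathcal C^\perp$.
- The *gradient* mode uses no local steps and is one-sided.

**Computation and Communication Cost.** An iteration takes at most four rounds. In the frozen and gradient modes, each message contains $O(dr)$ numbers and the server needs only the average of the messages. The stacked mode also exchanges one full gradient per iteration, and keeps the best local model instead of the average.

## 4 Analysis

We first classify exact sets, then give the convergence rate and the lower bounds. All proofs are in Appendices A3 and A4.

### 4.1 Exact Aggregation Is Freezing Plus Stacking

**Theorem 4.1 (Structure of exact sets).** If $\mathcal S$ is exact, there are subspaces $\mathcal U,\mathcal V$ of dimension at most $r$ such that
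$$\operatorname{rank}(\mathcal P^\perp W)\le\lfloor r/N\rfloor\quad\text{for all }W\in\mathcal S.$$
Conversely, $\{W:\operatorname{rank}(\mathcal P^\perp W)\le k\}$ is exact whenever $\dim\mathcal U+\dim\mathcal V+Nk\le r$.

When $N>r$, no client can connect a new input direction to a new output direction within a round.

### 4.2 Minimax Rates for Smooth Convex Losses

**Assumption 4.2.** Each $f_i$ is convex and $L$-smooth. Each $\nabla(f_i-f)$ is $\delta$-Lipschitz, where $0\le\delta\le L$. The function $f$ has a minimizer $W^*$ with $\|W^*\|_*\le D$. We write $f^*=f(W^*)$.

No bound on $\|\nabla f_i-\nabla f\|$ is assumed.

**Definition 4.3 (Minimax error).** The minimax error of a protocol class is the infimum of all $\varepsilon$ with the following property. For some finite $Q$ and every $d$, there is a protocol in the class whose output $\widehat W$ satisfies $f(\widehat W)-f^*\le\varepsilon$ with probability at least $1/2$ on every instance of Assumption 4.2.

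**Results.** The main step is a bound for one stage of the algorithm.

**Lemma 4.4 (One stage).** Suppose Algorithm 2 starts from $X,Z\in\mathcal C$ with
$$f(X)-f^*\le\varepsilon,\qquad \|\mathcal P^\perp W^*\|_*\le D_1,\qquad \|Z-W^*\|\le D_2 .$$
With probability at least $1-16Te^{-r/128}$, it ends with
$$f(X)-f^*\le\frac\varepsilon4+C\Big[\frac{\lambda D_2^2}{T^2}+\frac{(L/K+\lambda)D_1^2}{T^3}+\frac{LD_1^2}{qT}+\frac{LD_1^2}{r}\Big].$$

**Theorem 4.5 (Convergence).** Let $R\ge2$. Under Assumption 4.2, repeated stages of Algorithm 2 attain each of the three errors in the table of Section 1.1, up to an absolute constant. In each case the protocol belongs to the stated class and succeeds with probability at least $0.9$.

**Intuition on the Cubic Rate.** Take identical clients and ignore the rank budget. At the minimizer over $\mathcal C$, the gradient $G_t$ is orthogonal to $\mathcal U$ on the left and to $\mathcal V$ on the right. If both of its singular spaces are then absorbed, successive gradients have orthogonal column spaces and orthogonal row spaces.

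The overlaps $c_t=|\langle G_t,W^*\rangle|/\|G_t\|$ therefore satisfy $\sum_t c_t\le D$. Ordinary orthogonality would give only $\sum_t c_t^2\le D^2$. The errors $e_t$ obey $e_t^2\le2Lc_t^2(e_t-e_{t+1})$, and hence
$$1/e_R\ge\sum_{t<R}(2Lc_t^2)^{-1}\ge R^3/(2LD^2).$$
The proof preserves this gain under heterogeneity, momentum and a finite rank budget.

**Proposition 4.6 (Lower bounds).** Let $N\ge2$, $J=R+1$ and $d\ge\operatorname{poly}(R,r)\log(2NQ)$. For each protocol in the indicated class, some instance of Assumption 4.2 forces at least the following error with probability at least $0.9$.

1. Exact protocols: $\dfrac{LD^2}{128(1+\lfloor r/N\rfloor)J^3}$, with identical clients.
2. One-sided protocols: $\dfrac{LD^2}{128J^2}$, with identical clients.
3. Unrestricted protocols: $\dfrac{\delta D^2}{384J^2}$.
4. Unrestricted protocols: $\dfrac{LD^2}{8r}$, with identical clients.

The minimizer has rank two in part 2, and also in part 1 when $N>r$. These two bounds are thus unrelated to a lack of expressiveness. Theorem 4.5 and Proposition 4.6 together give the main result.

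**Theorem 4.7 (The price of exact aggregation).** For all $N\ge2$, $R\ge2$, $r\ge1$ and $0\le\delta\le L$, the minimax errors satisfy
$$\mathcal E_{\rm unrestricted}\asymp D^2\Big(\frac\delta{R^2}+\frac Lr\Big),\qquad \mathcal E_{\text{one-sided}}\asymp D^2\Big(\frac L{R^2}+\frac Lr\Big),$$
$$\mathcal E_{\rm exact}\asymp D^2\Big(\frac\delta{R^2}+\frac Lr+\frac{L}{(1+r/N)R^3}\Big).$$

**Comparison of Alternating and Two-Sided Freezing.** The one-sided rate does not depend on $\delta$, and it is attained without local steps. In the worst case, alternation therefore gains nothing from local computation or from similarity of the clients. Two-sided freezing gains from both and remains exact.

### 4.3 Convergence in Strongly Convex Settings

**Corollary 4.8.** Suppose also that $f$ is $\mu$-strongly convex and $\operatorname{rank}W^*\le s$. Let $\kappa=L/\mu$, and let $\varepsilon_0\ge f(0)-f^*$ be known.

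1. If $r\ge C\kappa sm$, the frozen mode reaches error $2^{-m}\varepsilon_0$ with probability at least $0.9$ in $O\big(m(\sqrt{\delta/\mu}+(\kappa s)^{1/3})\big)$ rounds.
2. For every $r$, in large enough dimension, one-sided protocols need $\Omega(\sqrt\kappa)$ rounds to divide the initial error by five. This holds even with identical clients and $s=2$.

## 5 Conclusion

Exact aggregation can be guaranteed only by freezing and stacking. To reach the accuracy that rank $r$ permits, the guarantee costs $\Theta(\min(N,r)^{1/3})$ rounds in addition to the cost of heterogeneity. Providing it by alternation raises the total to $\Theta(\sqrt r)$. Freezing learned subspaces on both sides is optimal up to constants.

# Appendix

## A1 Algorithms

**Algorithm 1 (Local solver).** The inputs are $\varphi=\varphi_i$, a radius $\theta'\ge0$ and a tolerance $\eta>0$. Start at $W=Y$ and repeat the following.

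1. Compute
$$\Gamma_1=\frac{\|\mathcal P\nabla\varphi(W)\|^2}{2\lambda},\qquad \Gamma_2=\langle\nabla\varphi(W),\mathcal P^\perp W\rangle+\theta'\|\mathcal P^\perp\nabla\varphi(W)\|_{op}.$$
2. If $\Gamma_1>\eta$, take the gradient step $W\leftarrow W-\mathcal P\nabla\varphi(W)/(2L)$.
3. Otherwise, if $\Gamma_2>\eta$, let $(u,v)$ be a top singular pair of $\mathcal P^\perp\nabla\varphi(W)$. Take the Frank–Wolfe step $W\leftarrow W-\sigma(\mathcal P^\perp W+\theta'uv^\top)$, where $\sigma=\min\{1,\Gamma_2/(8L\theta'^2)\}$.
4. Otherwise, return $W$.

If $\theta'=0$, then $\Gamma_2=0$ throughout and the solver is gradient descent on $\mathcal C$.

**Algorithm 2 (One stage).** The inputs are $X,Z\in\mathcal C$, positive numbers $\varepsilon,D_1,\lambda$ with $\delta\le\lambda\le L$, and positive integers $T,K,q$. We require $K=1$ outside the stacked mode, and $\lambda=L$ in the gradient mode. Set
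$$\theta=D_1/T^2,\qquad \tau=T\varepsilon/(4D_1),\qquad \eta=8L\theta^2/K,\qquad b=T.$$
Repeat the following $8T$ times.

1. Set $Y=(bX+Z)/(b+1)$. The clients evaluate their gradients at $Y$.
2. In the gradient mode, set $G=\nabla f(Y)$. Otherwise, client $i$ obtains $X_i$ from Algorithm 1, with $\theta'=0$ (frozen) or $\theta'=\theta$ (stacked), and $G=\operatorname{avg}_i\nabla f_i(X_i)$.
3. Draw a standard Gaussian $d\times4\lceil r/16\rceil$ matrix $\Xi$. Let $\Pi$ project onto the row space of $\Xi^\top\mathcal P^\perp G$. Let $H$ be the rank-$q$ truncated SVD of $(\mathcal P^\perp G)\Pi$.
4. Set $X^+=\bar X-H/(2L)$, where $\bar X$ is
   - $Y-\mathcal PG/L$ in the gradient mode;
   - $\operatorname{avg}_iX_i$ in the frozen mode;
   - the $X_i$ with the smallest score $\varphi_i(X_i)-f(Y)-\langle\nabla\varphi_i(X_i),H\rangle/(2L)$ in the stacked mode.
5. Set $\gamma=\min\{1,\tau/\|H\|_{op}\}$, with $\gamma=1$ if $H=0$. Update
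$$X\leftarrow\frac{(1-\gamma)bX+\gamma(b+1)X^+}{b+\gamma},\qquad Z\leftarrow Z-\frac{\gamma T}{\lambda}\mathcal PG,\qquad b\leftarrow b+\gamma.$$
6. Add the column spaces of $H$ and $\mathcal P^\perp\bar X$ to $\mathcal U$, and their row spaces to $\mathcal V$.

The first round carries the gradient at $Y$. Outside the stacked mode, only $\mathcal P\nabla f(Y)$ is needed. The second round carries the local solutions, $\mathcal PG$ and $\Xi^\top\mathcal P^\perp G$. The third carries $(\mathcal P^\perp G)\Pi$, and the fourth carries the scores. Step 6 keeps $X,Z\in\mathcal C$.

## A2 Discussion

**Connection to Bounded-Rank Spaces.** The Schur complement argument for Theorem 4.1 goes back to Flanders [6], who studied linear spaces of matrices of bounded rank. A pigeonhole step adapts it to $N$-fold averages and produces the allowance $r/N$.

**Connection to Accelerated Proximal Methods.** Averaging gradients at the local solutions follows [13], and the momentum damping follows [3]. The new step is to leave $\mathcal P^\perp G$ out of the momentum sequence and control its accumulated effect in operator norm.

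**Connection to Oracle Complexity.** The hard instances use smoothed maxima as in [8] and odd–even chains as in [1, 22]. The exponent three also appears in lower bounds for Euclidean-smooth functions on the $\ell_1$ ball [7]. Here Theorem 4.1 lets one level of the construction withstand a whole round of adaptive queries.

**Limitations and Future Works.** The results concern convex losses, noiseless gradients, full participation and one adapted matrix. They count rounds, and the stacked mode does not have adapter-sized messages. The lower bounds rely on clients evaluating their losses only on the announced set, as in RoLoRA. Methods that merge updates into the base weights are outside the model. The bounds are worst-case and the constants are large, so they do not contradict the favorable experiments of [4] at small rank.

## A3 Theoretical Analysis of the Framework

### A3.1 Auxiliary

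**Lemma A3.1 (Sketch).** In step 3 of Algorithm 2, we have $H\in\mathcal C^\perp$, $\langle G,H\rangle=\|H\|^2$ and $\|H\|_{op}\le\|\mathcal P^\perp G\|_{op}$. With probability at least $1-2e^{-r/128}$,
$$\|\mathcal P^\perp G-H\|_{op}\le\|H\|/\sqrt q+32\|G\|/\sqrt r. \tag{2}$$

*Proof.* Put $M=\mathcal P^\perp G$. The matrix $H$ equals $M$ times an orthogonal projector onto a subspace of the row space of $M$. This gives the first three claims. Also, $\|M\Pi-H\|_{op}\le\|H\|/\sqrt q$.

The rest is the range-finder argument of [9]. Let $j=\lceil r/16\rceil$ and write $M=M_1+M_2$, where $M_1$ is the rank-$j$ truncation. Then $\|M_2\|_{op}\le\|M\|/\sqrt j$. We use two standard Gaussian bounds [5, 9], each of which fails with probability at most $e^{-t^2/2}$:

- The least singular value of $\Xi^\top$ on a fixed subspace of dimension at most $j$ is at least $\sqrt j-t$.
- $\|\Xi^\top M_2\|_{op}\le\|M_2\|+(2\sqrt j+t)\|M_2\|_{op}$.

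Take $t=\sqrt j/2$. A unit vector $w$ with $\Pi w=0$ satisfies $\Xi^\top Mw=0$, so
$$\tfrac{\sqrt j}2\|M_1w\|\le\|\Xi^\top M_1w\|=\|\Xi^\top M_2w\|\le\tfrac72\|M\|.$$
Hence $\|M(I-\Pi)\|_{op}\le8\|M\|/\sqrt j\le32\|G\|/\sqrt r$. ∎

**Lemma A3.2 (Local solver).** Let $\eta=8L\theta^2/K$ and $\theta'\in\{0,\theta\}$, and put $\mathcal B=\{W:\|\mathcal P^\perp W\|_*\le\theta'\}$. Algorithm 1 stays in $\mathcal B$, takes at most $7K$ Frank–Wolfe steps, and terminates.

Let $X_i$ be its output, $G_i=\nabla h_i(X_i)$ and $\ell_i(W)=h_i(X_i)+\langle G_i,W-X_i\rangle$. Then $\varphi_i(X_i)\le\min_{\mathcal B}\varphi_i+2\eta$, and
$$\varphi_i(X_i)\le\ell_i(Y)-\frac{\|\mathcal PG_i\|^2}{2\lambda}-\theta'\|\mathcal P^\perp G_i\|_{op}+2\eta+\frac{\lambda\theta'^2}2. \tag{3}$$

*Proof.* Both kinds of step preserve $\mathcal B$. The function $\varphi_i$ is $2L$-smooth and $\lambda$-strongly convex. Minimizing its strong convexity lower bound over $\mathcal B$ gives
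$$e:=\varphi_i(W)-\min_{\mathcal B}\varphi_i\le\Gamma_1+\Gamma_2 .$$
A gradient step decreases $e$ by at least $\lambda\eta/(2L)$. A Frank–Wolfe step decreases it by at least $\sigma\Gamma_2-K\eta\sigma^2/2$ for every $\sigma\in[0,1]$, since the chosen step size maximizes this expression.

At a Frank–Wolfe step, $\Gamma_2\ge e-\eta$. Taking $\sigma=2/(j+1)$ at the $j$-th such step gives, by induction, $e-\eta\le2K\eta/(j+1)$. After $K$ such steps, $e\le3\eta$. Each further one gains at least $\eta/(2K)$, by taking $\sigma=1/K$ and using $\Gamma_2>\eta$. So there are at most $7K$ of them, and the solver terminates with $e\le2\eta$.

For (3), let $\Delta=\mathcal P^\perp X_i$. Since $Y\in\mathcal C$, completing the square on $\mathcal C$ gives
$$\varphi_i(X_i)=\ell_i(Y)+\Gamma_1-\frac{\|\mathcal PG_i\|^2}{2\lambda}+\langle G_i,\Delta\rangle+\frac\lambda2\|\Delta\|^2 .$$
The last two terms sum to $\Gamma_2-\theta'\|\mathcal P^\perp G_i+\lambda\Delta\|_{op}-\frac\lambda2\|\Delta\|^2$. This is at most $\Gamma_2-\theta'\|\mathcal P^\perp G_i\|_{op}+\lambda\theta'^2/2$. ∎

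**Lemma A3.3 (One iteration).** In every mode there is an affine function $\ell\le f$ with gradient $G$ such that
$$\ell(W^*)\le f^*-\frac{\|G\|^2}{2L}, \tag{4}$$
$$f(X^+)\le\ell(Y)-\frac{\|\mathcal PG\|^2}{2\lambda}-\frac{\|H\|^2}{8L}-\theta\|H\|_{op}+\Big(\frac{18L}K+\lambda\Big)\theta^2. \tag{5}$$

*Proof.* Consider first the frozen and stacked modes. By (1), $\operatorname{avg}_ih_i=f$ and $|f-h_i|\le\frac\delta2\|\cdot-Y\|^2$. In particular, $f\le\varphi_i$ for every $i$.

Set $\ell=\operatorname{avg}_i\ell_i\le f$. The corrections in (1) average to zero, so the gradient of $\ell$ is $G$. Since $h_i$ is convex and $L$-smooth,
$$h_i(W^*)\ge\ell_i(W^*)+\|G_i-\nabla h_i(W^*)\|^2/(2L).$$
Averaging, Jensen's inequality and $\nabla f(W^*)=0$ give (4).

For each client, smoothness of $\varphi_i$ gives
$$f\Big(X_i-\frac H{2L}\Big)\le\varphi_i(X_i)-\frac{\langle\nabla\varphi_i(X_i),H\rangle}{2L}+\frac{\|H\|^2}{4L}.$$
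The value $f(X^+)$ is at most the average of the right-hand sides. This follows from convexity in the frozen mode and from the choice of client in the stacked mode. Moreover,
$$\operatorname{avg}_i\langle\nabla\varphi_i(X_i),H\rangle\ge\|H\|^2-\lambda\theta'\|H\|.$$
Using (3) and convexity of norms, we obtain
$$f(X^+)\le\ell(Y)-\frac{\|\mathcal PG\|^2}{2\lambda}-\theta'\|H\|_{op}-\frac{\|H\|^2}{4L}+\frac{\lambda\theta'\|H\|}{2L}+2\eta+\frac{\lambda\theta'^2}{2}.$$
If $\theta'=\theta$, then (5) follows from $\lambda\theta\|H\|/(2L)\le\|H\|^2/(8L)+\lambda\theta^2/2$. If $\theta'=0$, then $K=1$ and (5) follows from
$$\|H\|^2/(8L)\ge\theta\|H\|_{op}-2L\theta^2. \tag{6}$$

In the gradient mode, let $\ell$ be the linearization of $f$ at $Y$. Then (4) holds as before. Smoothness gives $f(X^+)\le\ell(Y)-\|\mathcal PG\|^2/(2L)-3\|H\|^2/(8L)$, and (6) gives (5). ∎

### A3.2 Proof of Lemma 4.4

Work on the event that (2) holds in all $8T$ iterations. Define
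$$\Phi=b\,(f(X)-f^*)+\frac{\lambda}{2T}\|Z-W^*\|^2 .$$

**Change in one iteration.** Since $\ell$ is affine, $(b+1)\ell(Y)=b\ell(X)+\ell(Z)$. By $\ell\le f$, inequality (4) and $Z\in\mathcal C$,
$$(b+1)\ell(Y)\le bf(X)+f^*-\frac{\|G\|^2}{2L}+\langle\mathcal PG,Z-W^*\rangle-\langle\mathcal P^\perp G,W^*\rangle .$$
By convexity, the first term of $\Phi$ after the update is at most
$$(1-\gamma)b(f(X)-f^*)+\gamma(b+1)(f(X^+)-f^*).$$
The second term changes by $-\gamma\langle\mathcal PG,Z-W^*\rangle+\gamma^2T\|\mathcal PG\|^2/(2\lambda)$.

Insert (5), and use $\gamma\le1$ and $T\le b+1\le9T$. The terms involving $\mathcal PG$ have a nonpositive sum, which leaves
$$\Phi_{\rm new}-\Phi\le\gamma\Big[-\langle\mathcal P^\perp G,W^*\rangle-\frac{\|G\|^2}{2L}-\frac{T\|H\|^2}{8L}-T\theta\|H\|_{op}+9T\Big(\frac{18L}K+\lambda\Big)\theta^2\Big].$$
Every $M$ in the initial space $\mathcal C^\perp$ satisfies $|\langle M,W^*\rangle|\le D_1\|M\|_{op}$, and this space only shrinks. By (2) and Young's inequality,
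$$|\langle\mathcal P^\perp G-H,W^*\rangle|\le\frac{T\|H\|^2}{8L}+\frac{2LD_1^2}{qT}+\frac{\|G\|^2}{2L}+\frac{512LD_1^2}r .$$
Therefore
$$\Phi_{\rm new}-\Phi\le-\langle\gamma H,W^*\rangle-T\theta\gamma\|H\|_{op}+\xi, \tag{7}$$
where
$$\xi=\frac{2LD_1^2}{qT}+\frac{512LD_1^2}r+\frac{9(18L/K+\lambda)D_1^2}{T^3}.$$

**Summing over iterations.** By step 6, the matrices $H$ from different iterations have mutually orthogonal column spaces and mutually orthogonal row spaces. Consequently,
$$\Big\|\sum\gamma H\Big\|_{op}=\max\gamma\|H\|_{op}\le\tau .$$
The first terms of (7) thus sum to at most $\tau D_1=T\varepsilon/4$.

Let $n$ be the number of iterations with $\gamma<1$. In each of them, the second term of (7) equals $-T\theta\tau=-\varepsilon/4$. Hence
$$\Phi_{\rm end}\le T\varepsilon+\frac{\lambda D_2^2}{2T}+\frac{T\varepsilon}4+8T\xi-\frac{n\varepsilon}4 .$$
If $n\ge4T$, the last term cancels the first, and we divide by $b\ge T$. If $n<4T$, at least $4T$ iterations have $\gamma=1$, and we divide by $b\ge5T$. In both cases,
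$$f(X)-f^*\le\varepsilon/4+\lambda D_2^2/(2T^2)+8\xi.\qquad∎$$

### A3.3 Proof of Theorem 4.5

**Choice of mode.** Let $\bar K=\lfloor r/(56N)\rfloor$ for the exact class, and $\bar K=\lfloor r/56\rfloor$ for the unrestricted class. If $\bar K\ge1$, use the stacked mode. Otherwise, use the frozen mode and reset $\bar K=1$. For the one-sided class, use the gradient mode with $\bar K=1$ and with $\delta$ replaced by $L$.

In all cases it suffices to reach the error
$$\varepsilon_*=C_2D^2\Big(\frac\delta{R^2}+\frac L{\bar KR^3}+\frac Lr\Big).$$
Below, $C_1$ is a large absolute constant, and $C_2$ is large in terms of $C_1$.

**Initialization.** Put $\varepsilon_0=17(\delta+L/\bar K)D^2$. Outside the stacked mode, $X=0$ has error at most $LD^2/2\le\varepsilon_0$.

In the stacked mode, spend two rounds running Algorithm 1 on client 1 with
$$\mathcal C=\{0\},\quad Y=0,\quad \theta'=\theta=D,\quad K=\bar K,\quad \lambda=\max(\delta,L/\bar K).$$
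Since $W^*\in\mathcal B$, Lemma A3.2 shows that its output satisfies
$$f(X)\le\varphi_1(W^*)+2\eta\le f^*+\lambda D^2+16LD^2/\bar K\le f^*+\varepsilon_0 .$$
Initialize $\mathcal U,\mathcal V$ as the column and row spaces of $X$. Their dimensions are at most $r/8$.

**Stages.** Run one stage for each $\varepsilon=2^{-j}\varepsilon_0>\varepsilon_*$, $j=0,1,\dots$, restarting from $Z=0$ with $D_1=D_2=D$. Put
$$\Lambda=LD^2/\varepsilon,\qquad t_\varepsilon=\sqrt{\delta D^2/\varepsilon}+(\Lambda/\bar K)^{1/3},$$
$$T=\lceil C_1t_\varepsilon\rceil,\qquad K=\lceil C_1^3\Lambda/T^3\rceil\le\bar K,\qquad q=\lceil C_1\Lambda/T\rceil,\qquad\lambda=\max\Big(\delta,\frac L{KT}\Big).$$
Since $\varepsilon_*<\varepsilon\le\varepsilon_0$, we have $t_\varepsilon\ge1/6$ and $1/34\le\Lambda\le r/C_2$. The bracket in Lemma 4.4 is $O(\varepsilon/C_1+\varepsilon/C_2)$. Each stage therefore halves the error bound, and the final error is at most $\varepsilon_*$.

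**Rounds.** We have $T=O(C_1t_\varepsilon)$, and $t_\varepsilon$ grows geometrically across stages. The stages use $O(C_1t_{\varepsilon_*})=O(C_1R/C_2^{1/3})\le R/2$ rounds. A stage is allotted at least 32 rounds, so $R\ge64$ if any stage runs. The two initial rounds therefore always fit.

**Rank and exactness.** A stage adds at most $8T(q+7K)=O(C_1^3\Lambda)$ dimensions to each subspace. Summing over stages gives $O(C_1^3r/C_2)\le r/8$. Thus $\dim\mathcal U+\dim\mathcal V\le r/2$ throughout.

Frozen clients stay in $\mathcal C$. Stacked clients stay in $\{W:\operatorname{rank}\mathcal P^\perp W\le7\bar K\}$. By the choice of $\bar K$ and Theorem 4.1, these sets are allowed in the required class. The gradient mode evaluates only at $Y$, which lies in a one-sided set.

**Probability.** There are $O(\sqrt r)$ iterations, and $r\ge C_2/34$ if any stage runs. The failure probability is thus $O(\sqrt r\,e^{-r/128})\le0.1$.

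**Local work.** We have $\varphi_i(Y)-\min\varphi_i\le\|\nabla f(Y)\|^2/(2\lambda)$ and $\|X_i-Y\|\le2\|\nabla f(Y)\|/\lambda$. Also, $\|\nabla f(Y)\|\le L\|Y-W^*\|$. By induction, all iterates are bounded in terms of the parameters alone. The decrease per step in Lemma A3.2 then bounds $Q$ independently of $d$ and of the instance. ∎

## A4 Structure Theorem and Lower Bounds

### A4.1 Proof of Theorem 4.1

Let $r_j$ be the largest rank of a nonnegative combination of $j$ points of $\mathcal S$. Scaling preserves rank, so $0=r_0\le\dots\le r_N\le r$. Some $j<N$ therefore has $r_{j+1}-r_j\le\lfloor r/N\rfloor$.

Let $M$ attain $r_j$, and let $\mathcal U,\mathcal V$ be its column and row spaces. In adapted orthonormal bases, $M=\operatorname{diag}(M_0,0)$ with $M_0$ invertible. For $W\in\mathcal S$ and small $t>0$, the Schur complement gives
$$r_{j+1}\ge\operatorname{rank}(M+tW)=r_j+\operatorname{rank}\big(W_{22}-tW_{21}(M_0+tW_{11})^{-1}W_{12}\big)\ge r_j+\operatorname{rank}W_{22}.$$
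The last step uses lower semicontinuity of rank. Since $W_{22}$ represents $\mathcal P^\perp W$, the first claim follows.

Conversely, a combination of $N$ points of the stated set is an element of $\mathcal C$ plus $N$ matrices of rank at most $k$. Its rank is at most $r$. ∎

### A4.2 Proof of Proposition 4.6

For part 4, take $f_i(W)=\frac L2\|W-W^*\|^2$, where $W^*$ has $2r$ singular values equal to $D/(2r)$. Every matrix of rank at most $r$ has error at least $LD^2/(8r)$. The other three parts share one argument.

**Smoothing.** For a convex, nonnegative, 1-Lipschitz function $g$, define the Moreau envelope
$$g_\rho(W)=\min_{W'}\{g(W')+\|W'-W\|^2/(2\rho)\},$$
and call the minimizer $\widetilde W$ the proximal point. The envelope is convex, nonnegative and $1/\rho$-smooth. It satisfies
$$g-\rho/2\le g_\rho\le g,\qquad \nabla g_\rho(W)=(W-\widetilde W)/\rho,\qquad \|W-\widetilde W\|\le\rho.$$
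Suppose $g'\le g$ is another such function, and $g'=g$ at the proximal point of $g'$. That point then also solves the problem for $g$. The two envelopes thus have the same value and gradient at $W$.

**Hidden levels.** Split $\mathbb R^d$ orthogonally into a unit vector $e$, $J$ blocks of dimension $n$, and possibly unused coordinates. Put $k=1+\lfloor r/N\rfloor$. Level $j$ is a pair $U_j,V_j$ of uniformly random orthonormal $2k$-frames in block $j$, with first columns $u_j,v_j$. All frames are independent. Define
$$s_j(W)=\max\{\|U_j^\top WV_j\|,\ |u_j^\top We|,\ |e^\top Wv_j|\}.$$

Each client's loss will be a multiple of the envelope of $g^J$, where $g^1\le\dots\le g^J$ and $g^t$ involves only levels $1,\dots,t$. Consider the *simulated run*, in which the queries of round $t$ are answered using $g^t$. In this run:

- the set announced in round $t$ is independent of levels $t,\dots,J$;
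- the queries and proximal points of round $t$ are independent of levels $t+1,\dots,J$;
- the output is independent of level $J$.

Fix $\zeta\in(0,1/2]$. If $W$ is independent of level $j$, concentration on the sphere gives
$$\mathbb P\{s_j(W)>\zeta\|W\|\}\le2(4k^2+2)e^{-n\zeta^2/(8k^2)}.$$
If $\mathcal U,\mathcal V$ have dimension at most $r$ and are independent of level $t$, then $\mathbb E[\|P_{\mathcal U}U_t\|^2+\|P_{\mathcal V}V_t\|^2]\le4rk/n$.

Take $n\ge\operatorname{poly}(R,r,1/\zeta)\log(2NQ)$. By Markov's inequality and a union bound, the following hold together with probability at least $0.9$.

- **(E1)** We have $s_j(W)\le\zeta\|W\|$ whenever $W$ is a simulated proximal point or the simulated output, and was computed without using level $j$.
- **(E2)** We have $\|P_{\mathcal U}U_t\|+\|P_{\mathcal V}V_t\|\le\zeta$ for the subspaces of each round $t$.

Event (E2) is needed only in parts 1 and 2. For an exact round, the subspaces are those of Theorem 4.1. For a one-sided round, they are the span of the frozen factor and the zero subspace.

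On these events we show that $g^J=g^t$ at every proximal point of round $t$. By induction over the queries, the real run then equals the simulated run. A lower bound for the simulated output gives, by averaging over the frames, a fixed hard instance.

**Parts 1 and 2.** For exact protocols, put $a=D/(2kJ)$ and $\alpha=a\sqrt k$. With $\sigma_l$ denoting the $l$-th largest singular value, define
$$\psi_j(W)=\frac1{\sqrt k}\sum_{l=1}^k\sigma_l\big(aI_{2k}-U_j^\top WV_j\big),\qquad W^*=a\Big(\sum_jU_j\Big)\Big(\sum_jV_j\Big)^\top .$$
For one-sided protocols, put $\alpha=D/(2\sqrt J)$ and define
$$\psi_j(W)=\alpha-\min\{u_j^\top We,\ e^\top Wv_j\},\qquad W^*=\alpha\sum_j(u_je^\top+ev_j^\top).$$
In both cases $\psi_j$ is convex and 1-Lipschitz, and
$$\psi_j(W^*)=0,\qquad\|W^*\|_*\le D,\qquad|\psi_j(W)-\alpha|\le s_j(W).$$

The key fact is that every $W$ in the set announced in round $t$ satisfies
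$$\psi_t(W)\ge\alpha-\zeta\|W\|. \tag{8}$$
This includes points chosen after a client has learned level $t$.

For a one-sided round, (E2) bounds one of the two entries of the minimum by $\zeta\|W\|$, which gives (8). For an exact round, Theorem 4.1 shows that $U_t^\top(\mathcal P^\perp W)V_t$ has rank less than $k$. Its kernel has dimension at least $k$, so $aI_{2k}$ minus this matrix has $k$ singular values that are at least $a$. The remainder $U_t^\top(\mathcal PW)V_t$ has norm at most $\zeta\|W\|$ by (E2). This proves (8).

Set $\rho=\alpha/(16J)$, $\zeta=\rho/(5D)$ and
$$g^t(W)=\max\Big\{0,\ \|W\|-D,\ \max_{j\le t}\big(\psi_j(W)-4j\rho\big)\Big\}.$$
Every client has the loss $f=L\rho\,(g^J)_\rho$. It is convex and $L$-smooth, with minimum $0$ at $W^*$.

Let $W$ be a query of round $t$, let $\widetilde W$ be its proximal point for $g^t$, and let $j>t$. If $\|\widetilde W\|\ge4D$, then (E1) gives
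$$\psi_j(\widetilde W)\le D+\|\widetilde W\|/2\le\|\widetilde W\|-D .$$
Otherwise $\|W\|\le5D$. Then (E1) gives $\psi_j(\widetilde W)\le\alpha+\rho$, while (8) gives $\psi_t(\widetilde W)\ge\alpha-2\rho$. Hence $\psi_j(\widetilde W)-4j\rho\le\psi_t(\widetilde W)-4t\rho$. In both cases $g^J(\widetilde W)=g^t(\widetilde W)$, as required.

Applying (E1) to level $J$, the output satisfies $g^J(\widehat W)\ge\min\{3D,\ \alpha-\rho-4J\rho\}$. Its envelope value is therefore at least $\alpha/2$, and
$$f(\widehat W)\ge L\rho\alpha/2=L\alpha^2/(32J). \tag{9}$$
Substituting the two values of $\alpha$ proves parts 1 and 2.

**Part 3.** Put $a=D/\sqrt J$, $\rho=D/(8J)$ and $\zeta=a/(32JD)$. Write $x_0=a$ and $x_j=u_j^\top We$ for $j\ge1$. For client $i$, define
$$g_i^t(W)=\max\Bigg\{\|W\|-D,\ \Big(\frac18\sum_{j\le t,\ j\equiv i\ (\mathrm{mod}\ 2)}\Big(x_{j-1}-x_j-\frac a{4J}\Big)_+^2\Big)^{1/2}\Bigg\}.$$
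The second entry is convex. It is $\frac12$-Lipschitz because the pairs $(j-1,j)$ of one parity are disjoint.

Let $f_i=\delta\rho\,(g_i^J)_\rho$. Both $f_i$ and $f$ are convex and $\delta$-smooth, so their difference has a $\delta$-Lipschitz gradient. All the losses vanish at $W^*=a\sum_ju_je^\top$, which has nuclear norm $D$.

Consider a proximal point of client $i$ in round $t$. If its norm is at least $4D$, the first entry attains the maximum in both $g_i^t$ and $g_i^J$. Otherwise, an omitted term $j>t$ involves only levels $j-1$ and $j$. The client has used neither. Indeed, if $j-1=t$, then $t\not\equiv i\pmod 2$, so $g_i^t$ does not involve level $t$. By (E1), $|x_{j-1}|,|x_j|\le a/(8J)$, and the omitted term vanishes. The real and simulated runs therefore agree.

If $\|\widehat W\|\le4D$, then $|x_J|\le a/(8J)$ at the output. Telescoping gives $\sum_j(x_{j-1}-x_j-a/(4J))_+\ge a/2$. By Cauchy–Schwarz, the clients of one parity have $g_i^J(\widehat W)\ge a/(8\sqrt J)=\rho$. The same bound is immediate if $\|\widehat W\|>4D$. At least a third of the clients thus have loss at least $\delta\rho^2/2$, which proves part 3. ∎

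### A4.3 Proof of Corollary 4.8

**Part 1.** Start from $X=0$ and $\mathcal C=\{0\}$. Run $m$ frozen stages with $\varepsilon=\varepsilon_0,\varepsilon_0/2,\dots$, restarting each from $Z=X$.

Strong convexity allows $D_2^2=2\varepsilon/\mu$. The matrix $\mathcal P^\perp W^*=\mathcal P^\perp(W^*-X)$ has rank at most $s$, so we may take $D_1^2=sD_2^2$. Choose
$$\lambda=\max(\delta,\mu),\qquad T=\big\lceil C_1\big(\sqrt{\delta/\mu}+(\kappa s)^{1/3}\big)\big\rceil,\qquad q=\lceil C_1\kappa s/T\rceil .$$
Lemma 4.4 then halves the error bound in each stage. A stage adds $8Tq=O(\kappa s)$ dimensions, so the rank budget suffices. There are $O(r)$ iterations, so the failure probability is $O(re^{-r/128})\le0.1$.

**Part 2.** Add the known term $\frac\mu2\|W\|^2$ to the one-sided hard instance, with
$$\mu=L\rho\alpha/(2D^2)=L/(128J^2).$$
This gives the protocol no new information, and the condition number is at most $1+128J^2$.

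Orthogonal projection onto $\operatorname{span}\{u_je^\top,ev_j^\top\}_j$ preserves every $\psi_j$ and does not increase norms or distances. It therefore does not increase $g^J$ or its envelope. The new minimizer lies in this span, so it has rank at most two.

The new minimum lies in $[0,L\rho\alpha/4]$, as evaluation at $W^*$ shows. The initial error is at most $L\rho\alpha$. By (9), the error after $R$ rounds is at least $L\rho\alpha/4$ with probability at least $0.9$. Dividing the initial error by five thus requires more than $R=\Omega(\sqrt\kappa)$ rounds. ∎
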